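\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\title{Distributed MIS for Rational Agents using Timing:\\ Polylogarithmic Rounds, One-Bit Messages, No Cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Maximal Independent Set (MIS) problem in a synchronous network whose nodes are rational and would like to be in the set. We use the model of Salevemula and Pai, in which outputs are irrevocable and visible to neighbors, and a node may abort. They gave two equilibrium algorithms. The round bound of the first is exponential in the maximum degree $\Delta$. The second takes $O(\log n)$ rounds, but needs digital signatures, broadcast channels and long messages.

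We give an algorithm that takes $O(\log^2\Delta+\log n)$ rounds, sends one-bit messages over point-to-point links, and uses no cryptography. Nodes must know their neighbors' identifiers and upper bounds on $n$ and $\Delta$. The algorithm is an exact belief-independent sequential equilibrium: after any history, no single node gains by deviating, even if it knows the graph and the whole history. Its output is an MIS with high probability, and otherwise some nodes abort. If nodes also know their neighbors' degrees, $O(\log n)$ rounds suffice. This is within a factor $O(\log\log n)$ of the lower bound for obedient nodes with unbounded messages.

The main idea is that the round in which a node outputs can serve as a signature on its rank. This allows only a few distinct ranks. We therefore prove that parallel greedy MIS remains fast with few, non-identically distributed ranks and an arbitrary fixed order for breaking ties, provided that the rank distributions satisfy a smoothness condition.
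\end{abstract}

\section{Introduction}

A network of obedient nodes can compute a Maximal Independent Set (MIS) in $O(\log n)$ rounds~\cite{Luby,ABI}, even with one-bit messages~\cite{Metivier}. These algorithms trust each node to report its own coin flips. When membership in the MIS is valuable, for instance because it gives access to a shared resource, a node has every reason to report that it was lucky.

Salevemula and Pai~\cite{SP} introduced a model for this situation together with a demanding solution concept. In a \emph{belief-independent sequential equilibrium}, following the algorithm is a best response after every history, whatever a node believes about the events it has not seen. Their first algorithm plays rock-paper-scissors on every edge and admits the nodes that win all their games. It is shown to finish in $O(3^{4\Delta}\log n)$ rounds. Their second algorithm takes $O(\log n)$ rounds by having a neighbor sign part of each node's random rank. It needs public keys, computationally bounded agents, broadcast channels and messages of up to $O(\Delta\log n)$ bits. Their conclusion names the cryptography, the message size and the exponential dependence on $\Delta$ as the drawbacks of the two algorithms. We give one algorithm that avoids all three.

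\paragraph*{Challenges for Ranking Nodes without Signatures}
Two adjacent nodes can flip a coin that neither can bias, by exchanging random bits simultaneously. However, a node of degree $d$ wins $d$ independent flips with probability only $2^{-d}$. Rank-based algorithms raise this to about $1/d$ by giving the node \emph{one} random rank, which it uses against all its neighbors. Without signatures there are three obstacles to doing so.

First, someone has to verify the rank. A node cannot be trusted to relay a coin from one neighbor to another, or even to say how many neighbors it has. Second, a node can tell different neighbors different ranks, and in a tree those neighbors can communicate only through the node itself. Third, the strategy must stay optimal after arbitrary earlier deviations. Punishing one node can hurt bystanders, who must not be able to profit from covering up for it.

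\paragraph*{Our Contributions}
We handle the first obstacle with \emph{floors}. Each neighbor of $v$ draws, jointly with $v$, a random lower bound on the rank of $v$. The rank is the largest of these floors, and small ranks win. If $v$ announces a rank that is too small, some neighbor knows it. Inventing additional neighbors can only make the rank worse.

We handle the second obstacle with \emph{timing}. A node's output is the one event that all its neighbors see identically. We first compute the greedy MIS by messages, and then require a winner of rank $k$ to output in the $k$-th round of a final stage. A node that announced two different ranks must disappoint one of its neighbors. For the third obstacle, a node that cannot keep a promise aborts by itself before its neighbors react.

These ideas give the following results, which Table~\ref{tab} compares with those of~\cite{SP}. In both algorithms, nodes know their neighbors' identifiers and upper bounds on $\Delta$ and $n$.

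\begin{itemize}
\item \textbf{General graphs (Section~\ref{sec:main}).} There is a belief-independent sequential equilibrium with one-bit messages and no cryptography that computes an MIS with high probability in $O(\log^2\Delta+\log n)$ rounds. For $\log\Delta\le(\log n)^{0.49}$, the bound improves to $O(\log n/\log\log n)$. If an expected $\delta$-fraction of the nodes may abort, then $O(\log^2\Delta+\log(1/\delta))$ rounds suffice, independently of $n$.

\item \textbf{Known degrees (Section~\ref{sec:degrees}).} If nodes also know their neighbors' degrees, $O(\log n)$ rounds suffice on every graph, and a node of degree $d$ joins the MIS with probability $\Omega(1/d)$.

\item \textbf{Greedy MIS with few ranks (Theorem~\ref{thm:depth}).} Each possible rank costs a round, so there are few ranks and many ties. We show that greedy MIS has dependency depth $O(K+\log n)$ with high probability when the ranks are independent, lie in $\{1,\dots,K\}$ and satisfy a smoothness condition. Ties may be broken by any fixed order. A special case is the $O(\log n)$ bound of Fischer and Noever~\cite{FN} for uniformly random orders.
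\end{itemize}

The equilibrium guarantee is exact, but the algorithms are Monte Carlo. Unlike those of~\cite{SP}, they have a deadline, and with probability $n^{-c}$ some nodes may reach it undecided and abort. They also draw ranks only once, so a node may learn that it has lost before any neighbor outputs. Remark~\ref{rem:diff} states these differences precisely.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
 & Rounds & Message bits & Assumptions & Abort prob.\\
\hline
\cite{SP} & $O(3^{4\Delta}\log n)$ & $O(1)$ & none & $0$\\
\cite{SP} & $O(\log n)$ & $O(\Delta\log n)$ & signatures, broadcast, all IDs & $0$\\
Cor.~\ref{cor:whp} & $O(\log^2\Delta+\log n)$ & $1$ & neighbors' IDs, bounds on $n,\Delta$ & $\le n^{-c}$\\
Thm.~\ref{thm:degrees} & $O(\log n)$ & $1$ & also neighbors' degrees & $\le n^{-c}$\\
\hline
\end{tabular}
\caption{MIS algorithms for rational agents. The constant $c$ is arbitrary.}
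\label{tab}
\end{table}

\section{The Message-Passing Model with Rational Agents}
\label{sec:model}

We use the game of~\cite{SP}. The network is a graph $G=(V,E)$ with $n$ nodes, and time proceeds in synchronous rounds. In each round, every \emph{undecided} node may send a separate message to each neighbor, and may output $1$ (in the MIS), $0$ (not in the MIS) or $\bot$ (abort). All actions of a round are simultaneous. A node outputs at most once and takes no action afterwards. Its neighbors see the output before the next round, so they also know the round in which it was made.

Each node $v$ has a value $c_v>0$. When all nodes have output, the utility of $v$ is given by the first applicable line below:
\[
\begin{cases}
0 & \text{if $v$ or a neighbor of $v$ outputs $\bot$},\\
0 & \text{if $v$ outputs $0$ and some neighbor outputs $1$},\\
c_v & \text{if $v$ outputs $1$ and all its neighbors output $0$},\\
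-\infty & \text{otherwise}.
\end{cases}
\]
In an infinite execution every utility is $0$. We say that $v$ \emph{wins} if its utility is $c_v$.

Nodes have distinct identifiers. Each node initially knows its own identifier, those of its neighbors, and a common upper bound $\Delta\ge1$ on the degrees. An upper bound on $n$ can serve as $\Delta$. Our algorithms send at most one bit in each direction of an edge per round, and may also send nothing. A deviating node may send arbitrary messages and has unlimited computing power. We write $[K]=\{1,\dots,K\}$.

\subsection{Equilibrium and Resilience}

A \emph{history} records all messages and outputs up to the start of some round. A \emph{strategy algorithm} prescribes a possibly random action to each undecided node after every history, as a function of what that node has observed. This includes histories in which any number of nodes have deviated.

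\begin{definition}[Belief-Independent Sequential Equilibrium~\cite{SP}]\label{def:eq}
A strategy algorithm is a \emph{belief-independent sequential equilibrium} if the following holds for every graph, every history $h$ and every node $v$ undecided at $h$. If all other nodes follow the algorithm from $h$ on, then following it maximizes the expected utility of $v$.
\end{definition}

The definition in~\cite{SP} quantifies over all beliefs about the histories in an information set. The form above is the case of a belief concentrated on one history, and it implies the general case by averaging.

\begin{definition}[Resilience with Error $\delta$]\label{def:res}
A strategy algorithm is \emph{resilient with error $\delta$ in $T$ rounds} if it is a belief-independent sequential equilibrium and has the following properties when no node deviates.
\begin{enumerate}
\item \textbf{Termination.} Every node outputs within $T$ rounds.
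\item \textbf{Correctness.} In every execution, the nodes that output $1$ are independent, and every node that outputs $0$ has a neighbor that outputs $1$. The expected number of nodes that output $\bot$ is at most $\delta n$.
\item \textbf{Positive inclusion probability.} Every node outputs $1$ with positive probability.
\end{enumerate}
\end{definition}

With $\delta=n^{-c-1}$, Markov's inequality shows that the output is an MIS with probability at least $1-n^{-c}$.

\begin{remark}\label{rem:diff}
The rationality resilient algorithms of~\cite{SP} satisfy the same equilibrium condition, but differ in two other ways. First, they never abort in an honest execution, and their running time is random. Ours have a fixed running time and a small probability of aborting. Second, they give every remaining node a new chance in each iteration, whereas ours consist of one iteration. A node's inclusion probability stays positive if we condition only on no neighbor having output $1$ so far, but messages may tell the node that it has lost. From then on our algorithms ask it to send nothing. It only watches its neighbors and outputs at the end.
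\end{remark}

\subsection{Related Work}

The closest work besides~\cite{SP} is that of Hirvonen and Ranjbaran~\cite{HR}. They give a mechanism with payments for weighted independent set that the agents can run themselves. It uses the monotonicity of the greedy algorithm, and it breaks ties by pairwise exclusive-or trials that a node must win against all its neighbors. We also use monotonicity and exclusive-or trials. Collet, Fraigniaud and Penna~\cite{CFP} prove that equilibria exist for a class of locally checkable labeling games. Afek, Rafaeli and Sulamy~\cite{ARS} study the difficulties caused by an agent that pretends to be several nodes.

Joint coin flipping by simultaneous messages is the jointly controlled lottery of game theory~\cite{AM}, and was used for rational leader election by Abraham, Dolev and Halpern~\cite{ADH}. Floors make a rank verifiable in one direction, as in the partial verification of Green and Laffont~\cite{GL}. Nisan and Ronen~\cite{NR} use observed execution times to check reports in a centralized mechanism, and encoding values by waiting is classical in synchronous algorithms~\cite{FL}. Wolitzky~\cite{Wol} studies when local communication can replicate public information in repeated games on networks, and uses transferable tokens where cheap talk is not enough. We do not know of an earlier use of output times to stop a node from telling its neighbors different things.

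For greedy MIS in a uniformly random order, Blelloch, Fineman and Shun~\cite{BFS} proved parallel depth $O(\log^2n)$, and Fischer and Noever~\cite{FN} improved this to $O(\log n)$. Mitrovi\'c and Sheu~\cite{MS} proved the latter bound for the query depth. From~\cite{FN} we take the notion of a dependency path, and the principle that a node with many surviving neighbors is unlikely to survive. These analyses use the uniformity of the order, which we do not have. Finally, Khoury and Schild~\cite{KS} showed that any randomized LOCAL algorithm that finds an MIS with constant probability on all $n$-node graphs needs $\Omega(\log n/\log\log n)$ rounds.

\section{A Strategy Algorithm for MIS using Output Times}
\label{sec:main}

The algorithm has positive integer parameters $b,K,D$ and a map $\Phi:\{0,1\}^b\to[K]$. It is an equilibrium for every choice of them. We fix them in Section~\ref{sec:nodev}.

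\paragraph{Algorithm Overview}
There are four stages, followed by three closing rounds. All the quantities below are computed from the messages on one edge, so both of its endpoints know them.
\begin{itemize}
\item \textbf{Stage 1 (Draw floors, $2b$ rounds).} In each round the endpoints of each edge $uv$ exchange random bits and record their exclusive or. Applying $\Phi$ to the first and last $b$ results gives the two \emph{floors} $s_{u\to v}$ and $s_{v\to u}$, in this order if $\id(u)<\id(v)$. The floor $s_{u\to v}$ is the smallest rank that $u$ will accept from $v$.

\item \textbf{Stage 2 (Announce ranks, $K$ rounds).} The \emph{announced rank} $r_{v\to u}$ is the index of the first round of this stage in which $v$ sends $1$ to $u$, or $K$ if there is no such round. We call $u$ the \emph{first} endpoint of $uv$, and $v$ the \emph{second}, if $(r_{u\to v},\id(u))<(r_{v\to u},\id(v))$ lexicographically.

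\item \textbf{Stage 3 (Run greedy, $D$ rounds).} Every edge starts \emph{open}, and stays open while its first endpoint sends $0$. An open edge becomes \emph{claimed} if its first endpoint sends $1$, and \emph{released} if that endpoint sends nothing. Both changes are permanent. Messages from the second endpoint are ignored.

\item \textbf{Stage 4 (Join the MIS, $K$ rounds).} The $k$-th round of this stage is called \emph{slot $k$}. It is reserved for the winners of rank $k$.

\item \textbf{Rounds A, B and C (Close).} In round A, nodes that did not honor a claim abort. In round B, nodes respond to their neighbors' outputs. In round C, all remaining nodes output.
\end{itemize}
In Stages 1 and 2, a missing or malformed message is read as $0$. In Stage 3, a malformed message is read as silence. Messages after Stage 3 are ignored.

\begin{definition}[Holding and Consent]
After Stage 2, an edge is \emph{held} by its second endpoint if it is released, and by its first endpoint otherwise. A released edge is \emph{lost} for its first endpoint, and a claimed edge is lost for its second endpoint.

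An undecided node $u$ \emph{consents} to an output $1$ of its neighbor $v$ if the output is made in slot $r_{v\to u}$, we have $r_{v\to u}\ge s_{u\to v}$, and $v$ holds $uv$.
\end{definition}

\begin{definition}[Eligible and Ready]
After Stage 2, an undecided node $v$ is \emph{eligible with rank $k$} if no neighbor has output $1$ or $\bot$ and, for every undecided neighbor $u$, we have $r_{v\to u}=k\ge s_{u\to v}$ and the edge $uv$ is not lost for $v$. It is \emph{ready} if it also holds all its edges to undecided neighbors. The \emph{slot of $v$} is then slot $k$.
\end{definition}

\subsection{The Strategy Algorithm and its Equilibrium}

Algorithm~\ref{alg} specifies the action of a node after every history.

\begin{algorithm}[ht]
\caption{Action of an undecided node $v$ in the current round}\label{alg}
\uIf{all neighbors have output $0$}{output $1$ \tcp*{the free rule}}
\uElseIf{this is a round of Stage 1}{send an independent uniform bit to each undecided neighbor\;}
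\uElseIf{this is round $k$ of Stage 2}{send $1$ to all undecided neighbors if $k\ge s_{u\to v}$ for every undecided neighbor $u$, and send $0$ to all of them otherwise\;}
\uElseIf{this is a round of Stage 3}{on each edge to an undecided neighbor on which $v$ is first: send $1$ if ready, $0$ if eligible but not ready, and nothing if not eligible\;}
\uElseIf{this is slot $k$}{output $1$ if ready with rank $k$\;}
\uElseIf{this is round A}{output $\bot$ if $v$ has claimed an edge to an undecided neighbor\;}
\uElseIf{this is round B}{
output $\bot$ if a claimed edge joins $v$ to an undecided neighbor, or if some neighbor has output $1$ without the consent of $v$\;
otherwise, output $0$ if some neighbor has output $1$\;}
\Else{output $\bot$ \tcp*{round C or later}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/100$ and $0<\delta<1$. Suppose that nodes know their neighbors' identifiers and the degree bound $\Delta$. There are parameters, depending only on $\Delta,\eps,\delta$, for which Algorithm~\ref{alg} is resilient with error $\delta$ in
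\[
O\!\left(\frac{\log^2(\Delta/\eps)}{\eps}+\frac{\log(1/\delta)}{\log(1/\eps)}\right)
\]
rounds, using one-bit messages.
\end{theorem}

\begin{corollary}\label{cor:whp}
Suppose that nodes also know a polynomial upper bound on $n$, and fix $c>0$. Then Algorithm~\ref{alg} is a belief-independent sequential equilibrium that outputs an MIS with probability at least $1-n^{-c}$ in $O(\log^2\Delta+\log n)$ rounds. If $\log\Delta\le(\log n)^{0.49}$, then $O(\log n/\log\log n)$ rounds suffice.
\end{corollary}
\begin{proof}
Let $N$ be the known bound on $n$ and take $\delta=N^{-c-1}$. Use $\eps=1/100$ for the first claim and $\eps=(\log N)^{-0.01}/100$ for the second.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:eq}, \ref{thm:correct} and~\ref{thm:ppi}. We begin with the equilibrium, which needs three lemmas. In a continuation of a history $h$, we call a node \emph{obedient} if it follows the algorithm from $h$ on.

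\begin{lemma}\label{lem:facts}
Consider a continuation of a history $h$ in which all nodes except possibly $v$ are obedient. Disregard the nodes that have no undecided neighbor at $h$. The following statements hold from $h$ to the start of round B, for as long as $v$ is obedient or undecided.
\begin{enumerate}[label=(\roman*)]
\item Every output is either a $\bot$ in round A, or a $1$ made by a ready node in its slot with the consent of all its undecided neighbors.
\item An ineligible node stays ineligible. During Stage 3, an obedient node becomes ineligible only when a neighbor claims an edge to it.
\item Adjacent nodes are never both ready. An obedient node that is ready no later than the start of its slot stays ready until that slot, and then outputs $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Obedient nodes output $0$ only in round B. So the free rule does not apply before round C to any node that has an undecided neighbor at $h$. The remaining output rules give (i).

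Announced ranks, floors and lost edges are permanent. An ineligible node could therefore become eligible only if a neighbor output $0$, which (i) excludes. In Stage 3 nobody outputs, and an obedient eligible node releases no edge. This gives (ii).

Each edge has exactly one holder, so adjacent nodes are not both ready. An obedient ready node keeps all its edges. Its neighbors are therefore never ready, and by (i) they do not output before round A. This gives (iii).
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose that all nodes are obedient from $h$ on, and let $v$ be undecided at $h$. Then all nodes eventually output. If $v$ outputs $1$, no neighbor does. If $v$ outputs $0$, some neighbor outputs $1$. In particular, the utility of $v$ is $0$ or $c_v$.
\end{lemma}
\begin{proof}
From round C on, every undecided node outputs at once. The claim about output $0$ is part of the rule for round B. If $v$ outputs $1$ by the free rule, all its neighbors have output $0$. If it outputs $1$ in its slot, it is ready. Then no neighbor has output $1$, none is ready in that round, and none is eligible later. The free rule never applies to a neighbor, since $v$ does not output $0$.
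\end{proof}

The algorithm is deterministic after Stage 1. The next lemma says that from then on it finds a win whenever one exists. A node may try to win in its slot, or by waiting until all its neighbors have output $0$, and we must cover both.

\begin{lemma}\label{lem:best}
Let $h$ be a history in which Stage 1 is complete and $v$ is undecided. Suppose that $v$ wins in some continuation $\sigma$ of $h$ in which all other nodes are obedient. Then $v$ wins in the continuation $\sigma^*$ in which it is obedient too.
\end{lemma}
\begin{proof}
At $h$, no neighbor of $v$ has output $1$ or $\bot$. Let $U$ be the set of its undecided neighbors. If $U$ is empty, $v$ wins by the free rule. Otherwise, round B has not yet been played at $h$, and every $u\in U$ outputs $0$ in round B of $\sigma$. This has two consequences for each $u\in U$.
\begin{enumerate}[label=(\alph*)]
\item At $h$, no neighbor of $u$ has output $1$ without its consent.
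\item At $h$, node $u$ has not claimed an edge to an undecided node.
\end{enumerate}
Statement (a) is the rule for round B. For (b), suppose that $u$ has claimed $uw$ with $w$ undecided. If $w=v$ and $v$ outputs $1$ before round B of $\sigma$, then it lacks the consent of $u$, and $u$ does not output $0$. In every other case $w$ is still undecided in the first of rounds A and B played after $h$; for $w\ne v$ this is because $w$ is ineligible. Then $u$ aborts in that round, which is again a contradiction.

We use the following consequence twice.
\begin{quote}
$(\star)$ Suppose that round A has not been played at $h$. If $u\in U$ has a neighbor that outputs $1$ before round B in $\sigma^*$, possibly before $h$, then $u$ outputs $0$ in $\sigma^*$.
\end{quote}
Indeed, $u$ does not output $1$, by Lemma~\ref{lem:safe}. By Lemma~\ref{lem:facts}(iii) it is not ready in any round of Stage 3 after $h$, so it makes no new claim. By (b) it does not abort in round A. After round A, no claimed edge joins two undecided nodes. By (a) and Lemma~\ref{lem:facts}(i), node $u$ has consented to every output $1$ among its neighbors. Hence it outputs $0$.

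In particular, $v$ wins in $\sigma^*$ if it outputs $1$ in a slot. Let $t_0$ be the later of $h$ and the start of Stage 3. At $t_0$, the two continuations differ only in the messages of $v$ in Stage 2. If they differ at all, then all edges are open at $t_0$. So the same nodes other than $v$ are eligible at $t_0$ in both, with the same ranks.

\medskip\noindent
\emph{Case A: in $\sigma$, node $v$ outputs $1$ before round B.}
All of $U$ consents. So $v$ outputs in some slot $k$, it holds all its edges to $U$, and $r_{v\to u}=k\ge s_{u\to v}$ for all $u\in U$.

In $\sigma^*$, node $v$ announces to all of $U$ a common rank $k^*\le k$ that respects their floors. To see this, suppose first that at $h$ Stage 2 is over, or $v$ has already sent a $1$ in that stage to some member of $U$. Then its announcements are already fixed and $k^*=k$. Otherwise $k^*$ is the first remaining round of Stage 2 that respects the floors, and $k$ is one such round.

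Call an undecided node $u\ne v$ \emph{early} if at $t_0$ it is ineligible, or is eligible with a rank $k'$ such that $(k',\id(u))<(k^*,\id(v))$. An eligible early neighbor of $v$ is first on its edge to $v$ in both continuations. If an eligible early node is second on an edge to an undecided node, then that node is early too. By induction over the rounds of Stage 3, each early node is therefore eligible, and ready, at the same times in $\sigma$ and $\sigma^*$.

Suppose that $u\in U$ is first on $uv$ in $\sigma^*$. Then $u$ is early, and it is also first in $\sigma$, because $k^*\le k$. This edge is released in $\sigma$, and hence also in $\sigma^*$. Moreover, $v$ is eligible at $t_0$ in $\sigma^*$, since an edge lost at $h$ would have stayed lost in $\sigma$. No edge to $v$ is claimed by a member of $U$, so $v$ stays eligible. It is ready at the end of Stage 3, or at $h$ if that is later. It outputs $1$ in slot $k^*$ and wins.

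\medskip\noindent
\emph{Case B: in $\sigma$, node $v$ is undecided at the start of round B.}
Since all of $U$ outputs $0$, three things hold in $\sigma$. No edge between $v$ and $U$ is claimed. Every $u\in U$ has a neighbor $z_u\ne v$ that outputs $1$ before round B. Finally, by Lemma~\ref{lem:facts}(iii), no member of $U$ is ready between $t_0$ and the end of Stage 3.

We may assume that $v$ does not output $1$ in a slot in $\sigma^*$. It then makes no claim after $h$, so it is undecided at the start of round B in $\sigma^*$ as well. We show that all of $U$ outputs $0$ in $\sigma^*$. If Stage 3 is over at $h$, messages no longer matter, and the other nodes act identically in both continuations through round B.

Otherwise, we claim that at every time from $t_0$ to the end of Stage 3:
\begin{enumerate}[label=(\arabic*)]
\item an edge between undecided nodes other than $v$ that is claimed or released in $\sigma$ has the same state in $\sigma^*$;
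\item a node $z\ne v$ that is ready in $\sigma$ is ready in $\sigma^*$, and one that is ineligible in $\sigma$ is ineligible in $\sigma^*$.
\end{enumerate}
Statement (1) holds at $t_0$. Assume that it holds at some time. A node $z$ that is ready in $\sigma$ is not in $U$ and was eligible at $t_0$. All its edges to undecided nodes on which it is second are released in $\sigma$, and so in $\sigma^*$. In $\sigma^*$ it has therefore been eligible ever since $t_0$, and it is now ready. A node $z$ that is ineligible in $\sigma$ was ineligible at $t_0$, or has received a claim from a node other than $v$. It is therefore ineligible in $\sigma^*$, and by Lemma~\ref{lem:facts}(iii) it has not been ready there since $t_0$. This proves (2). It also shows that an edge that becomes claimed or released in the next round of $\sigma$ cannot have taken the opposite state in $\sigma^*$, and has the same state there after that round. So (1) holds one round later, and the claim follows.

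Each $z_u$ either output $1$ before $h$ or is ready at the end of Stage 3 in $\sigma$. By (2) it outputs $1$ before round B in $\sigma^*$. By $(\star)$, all of $U$ outputs $0$.

In particular, no claimed edge joins $v$ to $U$ in $\sigma^*$, and no neighbor of $v$ outputs $1$. So $v$ waits in round B and wins in round C by the free rule.
\end{proof}

\begin{theorem}[Equilibrium]\label{thm:eq}
For all $b,K,D$ and $\Phi$, Algorithm~\ref{alg} is a belief-independent sequential equilibrium.
\end{theorem}
\begin{proof}
Fix a history $h$ and an undecided node $v$, and let all other nodes be obedient. The expected utility of any strategy of $v$ is at most $c_v$ times its probability of winning. By Lemma~\ref{lem:safe}, the algorithm attains this bound. So it suffices to show that the algorithm maximizes the probability of winning. After Stage 1, this is Lemma~\ref{lem:best}.

Suppose that $h$ lies in Stage 1. If $v$ has no undecided neighbor, then either the free rule wins or nothing does. Otherwise $v$ cannot win by outputting during Stage 1, because no neighbor consents to such an output.

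Let $s$ be the vector of floors on the edges whose endpoints are both undecided at $h$. Let $W(s)\in\{0,1\}$ indicate whether $v$ wins if it reaches the end of Stage 1 undecided and is obedient from then on. Given $h$, this depends only on $s$. Every remaining bit that determines $s$ is an exclusive or with a fresh uniform bit of an obedient node, sent simultaneously with the messages of $v$. Hence the distribution of $s$ does not depend on the strategy of $v$. (If $v$ outputs early, we regard it as sending zeros.) By Lemma~\ref{lem:best}, every strategy wins with probability at most $\mathbb E[W(s)]$, and the algorithm achieves this value.
\end{proof}

\subsection{Strategy Algorithm under No Deviations}
\label{sec:nodev}

From now on all nodes follow the algorithm from the start. Isolated nodes output $1$ at once, and we ignore them. Every other node announces the rank
\[
\rho(v)=\max_{u\in N(v)}s_{u\to v}.
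\]
These ranks are independent, since they use disjoint sets of floors. Write $u\prec v$ if $(\rho(u),\id(u))<(\rho(v),\id(v))$. Let $I$ be the greedy MIS for this order: a node is in $I$ if and only if none of its earlier neighbors is. The \emph{inhibitor} of a node outside $I$ is its earliest neighbor in $I$.

\begin{definition}[Dependency Path, after~\cite{FN}]
A \emph{dependency path} is a path $x_1\prec\dots\prec x_\ell$ in $G$ such that $x_t\in I$ for odd $t$, and $x_{t-1}$ is the inhibitor of $x_t$ for even $t$. We write $\ell(x)$ for the largest number of nodes on a dependency path that ends at $x$.
\end{definition}

\begin{lemma}\label{lem:greedy}
If $\ell(x)\le D+1$, then $x$ outputs $1$ if $x\in I$, and $0$ otherwise.
\end{lemma}
\begin{proof}
We show by induction on $\ell(x)$ that after $\ell(x)-1$ rounds of Stage 3, node $x$ is ready if $x\in I$ and ineligible otherwise. All nodes start the stage eligible.

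If $x\notin I$, its inhibitor $p$ has $\ell(p)<\ell(x)$. It claims the edge $px$ by round $\ell(p)$, which makes $x$ ineligible. If $x\in I$, every earlier neighbor $p$ lies outside $I$ and has $\ell(p)<\ell(x)$. Such a node is ineligible in round $\ell(p)$, and by Lemma~\ref{lem:facts}(iii) it was never ready. So it releases $px$ by that round, and $x$ is ready once all these edges are released.

Every ready node outputs $1$ in its slot with the consent of its neighbors. Hence nobody aborts in round A or B, and every neighbor of a ready node outputs $0$.
\end{proof}

It remains to choose the floors so that dependency paths are short. Think of a node as waking up at the step given by its rank. We ask that its chance of waking starts small and grows slowly.

\begin{definition}[Smooth Ranks]\label{def:smooth}
Let $\eta=\eps/\Delta$. For a rank $\rho(v)\in[K]$ with $\Pr[\rho(v)=K]>0$, put
\[
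q_v(k)=\Pr[\rho(v)=k\mid\rho(v)\ge k],\qquad g_v(k)=\max\{q_v(k),\eta\}.
\]
The rank is \emph{$\eps$-smooth} if $g_v(1)\le2\eta$ and $g_v(k+1)\le e^{2\eps}g_v(k)$ for all $k<K$.
\end{definition}

A single floor distribution works for all degrees, so no node has to report its degree.

\begin{lemma}\label{lem:floors}
For $0<\eps\le1/100$, there are $K=O(\eps^{-1}\log^2(\Delta/\eps))$, $b=O(K)$ and a map $\Phi$ such that, for every $1\le d\le\Delta$, the maximum of $d$ independent floors is $\eps$-smooth.
\end{lemma}

The proof is a calculation, given in Appendix~\ref{app}. The following theorem is proved in Section~\ref{sec:depth}.

\begin{theorem}[Dependency Depth]\label{thm:depth}
Let $0<\eps\le1/100$. Let $G$ have $n$ nodes, maximum degree at most $\Delta$ and arbitrary fixed distinct identifiers. Suppose that the ranks in $[K]$ are independent and $\eps$-smooth. Then for every $D\ge0$, the expected number of dependency paths with at least $D+2$ nodes is at most
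\[
n\cdot\frac{\Delta}{\eps}\cdot5^K(50\eps)^D.
\]
\end{theorem}

We take $b,K,\Phi$ from Lemma~\ref{lem:floors}, and set
\begin{equation}\label{eq:D}
D=\left\lceil\frac{\ln\bigl(5^K\Delta/(\eps\delta)\bigr)}{\ln\bigl(1/(50\eps)\bigr)}\right\rceil.
\end{equation}

\begin{theorem}[Correctness and Termination]\label{thm:correct}
With these parameters, Algorithm~\ref{alg} is correct with error $\delta$ in the sense of Definition~\ref{def:res}, and it terminates within the bound of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:safe} gives the conditions on outputs $0$ and $1$. By Lemma~\ref{lem:greedy}, a node that aborts is the end of a dependency path with at least $D+2$ nodes. By Theorem~\ref{thm:depth} and~\eqref{eq:D}, the expected number of such nodes is at most $\delta n$. Every node outputs within $2b+2K+D+3$ rounds. Since $\ln(1/(50\eps))=\Omega(\log(1/\eps))$ for $\eps\le1/100$, this is the stated bound.
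\end{proof}

\begin{theorem}[Positive Probability of MIS Inclusion]\label{thm:ppi}
With $\eps$-smooth ranks, every node outputs $1$ with positive probability.
\end{theorem}
\begin{proof}
We have $g_v(K)=1$, so $g_v(K-1)\ge e^{-2\eps}>\eta$ and $\Pr[\rho(v)<K]>0$. By independence, with positive probability $\rho(v)<K$ and all neighbors of $v$ have rank $K$. Then $v\in I$ and $\ell(v)=1$, so $v$ outputs $1$.
\end{proof}

\subsection{Dependency Paths under Smooth Ranks}
\label{sec:depth}

We now prove Theorem~\ref{thm:depth}. We reveal the ranks in increasing order and keep a weighted count of the paths that may still become dependency paths. If the unrevealed part of a path has many surviving neighbors, one of them is likely to join $I$ and destroy it. If it has few, then there are few ways to choose that part.

\paragraph{The process.}
All nodes start \emph{asleep}. In step $k=1,\dots,K$, we go through the sleeping nodes in order of identifier. In its \emph{trial}, node $w$ wakes with probability $q_w(k)$. It then gets rank $k$, and it joins $I$ if it has no neighbor in $I$. This generates the ranks and $I$ with the right distribution. \emph{Time $k$} is the start of step $k$. A node is \emph{live} if it is asleep and has no neighbor in $I$ so far.

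Call a path $x_1,\dots,x_\ell$ \emph{alternating} if no $x_t$ with odd $t$ is adjacent to any of $x_{t+2},\dots,x_\ell$. Every dependency path is alternating, because $I$ is independent and each even node has its predecessor as its earliest neighbor in $I$. For the same reasons, on a dependency path $x_{t+1}$ is live at time $\rho(x_t)$.

\begin{lemma}\label{lem:order}
For given $i$ and $m$, the segment $x_i,\dots,x_{i+m}$ of an alternating path is determined by its set of nodes, its first node and its last node.
\end{lemma}
\begin{proof}
Suppose that $x_i,\dots,x_t$ are known, and let $R$ be the set of remaining nodes of the segment. If $|R|=1$, there is nothing to choose. Otherwise, if $t$ is odd, $x_{t+1}$ is the only neighbor of $x_t$ in $R$. If $t$ is even, $x_{t+1}$ has exactly one neighbor in $R$, while every other node of $R$ except the last has at least two.
\end{proof}

For $i\ge2$ and $m\ge0$, an alternating path $x_1,\dots,x_{i+m}$ has \emph{type $(i,m)$ at time $k$} if at that time:
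\begin{itemize}
\item $x_1,\dots,x_{i-2}$ are awake and have nondecreasing ranks, and for each $t\le i-2$ the node $x_{t+1}$ was live at time $\rho(x_t)$;
\item $x_{i-1}$ is asleep;
\item $x_i,\dots,x_{i+m}$ are live.
\end{itemize}
Its \emph{weight} at time $k$ is $\prod_{t=i-1}^{i+m}g_{x_t}(k)$. Let $Y_k(i,m)$ be the expected total weight of the paths of this type at time $k$.

\begin{lemma}\label{lem:rec}
Let $k<K$ and $S_k(i,m)=\sum_{j=0}^{i-2}Y_k(i-j,m+j)$. Then
\begin{align}
Y_{k+1}(i,0)&\le e^{4\eps}S_k(i,0),\label{eq:zero}\\
Y_{k+1}(i,m)&\le e^{2\eps}S_k(i,m)+(25\eps)^m\,Y_{k+1}(i,0)\qquad(m\ge1).\label{eq:pos}
\end{align}
\end{lemma}
\begin{proof}
Take a path of type $(i,m)$ at time $k+1$, and suppose that exactly $j$ of its nodes have rank $k$. These nodes form the set $J=\{x_{i-1-j},\dots,x_{i-2}\}$, and their successors were live at time $k$. So the path had type $(i-j,m+j)$ at time $k$. By smoothness,
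\begin{equation}\label{eq:weight}
(\text{weight at time }k+1)\cdot\prod_{w\in J}q_w(k)\ \le\ e^{2\eps(m+2)}\cdot(\text{weight at time }k).
\end{equation}
Given the state at time $k$, all of $J$ wakes in step $k$ with probability $\prod_{w\in J}q_w(k)$. Summing over $j$ and over the paths gives~\eqref{eq:zero}.

Now let $m\ge1$ and $T=\{x_i,\dots,x_{i+m}\}$. Let $B(T)$ be the set of nodes that are live at time $k+1$ and have a neighbor in $T$. If all of $T$ is live at that time, then $T\subseteq B(T)$. Call $T$ \emph{heavy} if
\[
\sum_{w\in B(T)}q_w(k)>2\eps(m+1),
\]
and \emph{light} otherwise.

\smallskip\noindent
\emph{Heavy sets.} Fix the state at time $k$ and a path of type $(i-j,m+j)$. Let $\mathcal E$ be the event that all of $J$ wakes in step $k$, all of $T$ stays live, and $T$ is heavy. We claim that
\begin{equation}\label{eq:heavy}
\Pr[\mathcal E]\le e^{-2\eps(m+1)}\prod_{w\in J}q_w(k).
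\end{equation}
We may assume that the product is positive. Give each trial of step $k$ a factor, as follows. The trial of $w\in J$ gets $\mathbf 1[w\text{ wakes}]/q_w(k)$. If $w\notin J$ has a neighbor in $T$ and is live just before its trial, the trial gets $\mathbf 1[w\text{ stays asleep}]\,e^{q_w(k)}$. Every other trial gets $1$. Each factor has conditional expectation at most $1$ given the earlier trials, so their product $M$ satisfies $\mathbb E[M]\le1$.

On $\mathcal E$, no node of the second kind wakes, since it would join $I$ next to a node of $T$. Also, every node of $B(T)$ is of the second kind. Hence $M\ge e^{2\eps(m+1)}/\prod_{w\in J}q_w(k)$ on $\mathcal E$, and Markov's inequality gives~\eqref{eq:heavy}. By~\eqref{eq:weight} and~\eqref{eq:heavy}, paths with heavy $T$ contribute at most $e^{2\eps}S_k(i,m)$ to $Y_{k+1}(i,m)$.

\smallskip\noindent
\emph{Light sets.} Fix the state at time $k+1$. The prefix $x_1,\dots,x_i$ of a path of type $(i,m)$ has type $(i,0)$. Fix such a prefix and put $x=x_i$. Let $\mathcal T$ be the family of light connected sets of $m+1$ live nodes that contain $x$. We bound its weight by the standard percolation argument for counting connected sets (see~\cite{Kesten}).

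Put $y_w=g_w(k)/(3\eps)$. For $T\in\mathcal T$ we have $|B(T)|\le\Delta(m+1)$. Since $g_w(k)\le q_w(k)+\eps/\Delta$, it follows that $\sum_{w\in B(T)}y_w\le m+1$. Keep $x$, and keep every other live node $w$ independently with probability $y_w/(1+y_w)$. The component of $x$ among the kept nodes equals $T$ with probability
\[
\prod_{w\in T\setminus\{x\}}y_w\prod_{w\in B(T)\setminus\{x\}}\frac1{1+y_w}\ \ge\ e^{-(m+1)}\prod_{w\in T\setminus\{x\}}y_w.
\]
These events are disjoint for different $T$. Therefore
\[
\sum_{T\in\mathcal T}\ \prod_{w\in T\setminus\{x\}}g_w(k+1)\le e^{m+1}(3\eps e^{2\eps})^m.
\]
By Lemma~\ref{lem:order}, each $T$ comes from at most $m$ extensions of the prefix. As $em\le e^m$ and $3e^{2+2\eps}\le25$, the total weight of the light extensions is at most $(25\eps)^m$ times the weight of the prefix. Summing over prefixes and taking expectations gives the second term of~\eqref{eq:pos}.
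\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Put $a=25\eps$. We show by induction on $k$ that
\begin{equation}\label{eq:Y}
Y_k(i,m)\le n\,5^{k-1}(2a)^{i-2}a^m.
\end{equation}
At time $1$ only $i=2$ occurs, and $Y_1(2,m)\le n\Delta^{m+1}(2\eta)^{m+2}\le na^m$. If~\eqref{eq:Y} holds for $k$, then summing a geometric series shows that $S_k(i,m)$ is at most twice its right-hand side. Lemma~\ref{lem:rec} and the inequality $2e^{2\eps}+2e^{4\eps}\le5$ give~\eqref{eq:Y} for $k+1$.

Take a dependency path with $\ell\ge2$ nodes. Let $k=\rho(x_{\ell-1})$, and let $x_{i-1}$ be its first node of rank $k$. The path has type $(i,\ell-i)$ at time $k$, and $x_{i-1},\dots,x_{\ell-1}$ all wake in step $k$. For any path of that type, the conditional probability that these nodes wake is at most its weight divided by $\eta$, since $g_{x_\ell}(k)\ge\eta$. So the expected number of dependency paths with $\ell$ nodes is at most
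\[
\frac1\eta\sum_{k=1}^K\sum_{i=2}^{\ell}Y_k(i,\ell-i)\le\frac{n\,5^K}{2\eta}(2a)^{\ell-2}.
\]
Since $2a=50\eps\le1/2$, summing over $\ell\ge D+2$ proves the theorem.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A Faster Strategy Algorithm using Known Degrees}
\label{sec:degrees}

Lemma~\ref{lem:floors} uses about $\log^2\Delta$ ranks because one floor distribution has to serve every degree. If a node's neighbors know its degree, they can adapt the floors to it.

\paragraph*{Additional Assumptions}
In this section each node initially knows the degrees of its neighbors. This holds, for example, if the topology is public or the graph is known to be regular. It is a real assumption: in the scheme below, a node that could overstate its degree would receive lower floors.

\begin{theorem}\label{thm:degrees}
Suppose that nodes know $\Delta$ and their neighbors' identifiers and degrees. For every $0<\delta<1$, Algorithm~\ref{alg} with degree-dependent floors is resilient with error $\delta$ in $O(\log(2\Delta/\delta))$ rounds, using one-bit messages. A node of degree $d\ge1$ outputs $1$ with probability $\Omega(1/d)$. In particular, given a polynomial upper bound on $n$, it computes an MIS with high probability in $O(\log n)$ rounds.
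\end{theorem}
\begin{proof}
Let $\eps=1/100$ and $K=1+\lceil\eps^{-1}\ln(1/\eta)\rceil$. Let $F$ be the distribution function on $[K]$ whose waking probabilities are $q(k)=e^{-(K-k)\eps}$. Then $q(1)\le\eta$ and $q(k+1)=e^\eps q(k)$. The probability of rank $K$ is at least $\prod_{j\ge1}(1-e^{-j\eps})$, a positive constant.

Draw each floor imposed on a node of degree $d$ from the distribution function $F^{1/d}$, so that its rank has distribution function $F$. Lemma~\ref{lem:round} implements these floors with $b=O(K)$ bits and keeps the ranks $\eps$-smooth. The map $\Phi$ now depends on the degree of the node that receives the floor. Both endpoints still compute the same floor, so the proof of Theorem~\ref{thm:eq} is unchanged. The proofs of Theorems~\ref{thm:correct} and~\ref{thm:ppi} also apply, with $D$ as in~\eqref{eq:D}. The number of rounds is $O(K+\log(1/\delta))$.

For the inclusion probability, let $v$ have degree $d$, and let $k$ be the largest index with $q(k)\le\eps/d$. Then $F(k)\ge q(k)>e^{-\eps}\eps/d$, and
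\[
1-F(k)\ge\exp\Bigl(-2\sum_{j\le k}q(j)\Bigr)\ge e^{-3/d}.
\]
Rounding changes these probabilities by less than $\eps/(4d)$. Thus $\Pr[\rho(v)\le k]\ge\eps/(2d)$, and $\Pr[\rho(u)>k]\ge e^{-4/d}$ for each neighbor $u$. With probability at least $e^{-4}\eps/(2d)$, node $v$ precedes all its neighbors and outputs $1$.
\end{proof}

Obedient nodes can learn their neighbors' identifiers and degrees in one round. The $\Omega(\log n/\log\log n)$ lower bound of~\cite{KS} therefore applies under the assumptions of this section, and Theorem~\ref{thm:degrees} is optimal up to a factor $O(\log\log n)$.

\begin{remark}
Give all nodes independent ranks with distribution function $F$, and choose the order of the identifiers uniformly at random. Then $\prec$ is a uniformly random order, and Theorem~\ref{thm:depth} gives the $O(\log n)$ bound of~\cite{FN}. The theorem shows that $O(\log\Delta)$ rank values already suffice for this bound, whatever fixed order breaks the ties.
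\end{remark}

\section{Conclusion and Future Work}

Visible outputs were introduced in~\cite{SP} to make utilities well defined. We have shown that they also provide enough authentication to rank the nodes. Together with known identifiers of neighbors, they give an exact equilibrium that computes an MIS with high probability in polylogarithmic time, with one-bit messages and no cryptography.

Two questions remain about the algorithm itself. The first is whether one-bit messages allow $O(\log n)$ rounds when degrees are unknown. The second is whether the probability of aborting can be made zero. Our proof uses the deadline to ensure that the neighbors who check a rank are still present when its slot arrives. If unresolved nodes could simply continue, a node could block a neighbor with a false rank and wait for the others to leave.

We have also kept two assumptions of~\cite{SP}: coin flips use simultaneous messages, and nodes do not collude. Two colluding neighbors could remove the floors that they impose on each other, so our equilibrium does not extend to coalitions.

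\appendix
\section{Constructing the Floors}
\label{app}

Throughout, $0<\eps\le1/100$, $\eta=\eps/\Delta$ and $L=\ln(1/\eta)$. We omit the node from the notation of Definition~\ref{def:smooth}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\rho$ be the maximum of $d\le\Delta$ independent, identically distributed floors in $[K]$. Suppose that $g(1)=\eta$, that $g(k+1)\le e^\eps g(k)$ for $k<K$, and that $\Pr[\rho=K]\ge p>0$. There is $b=O(L+\log(1/p))$, depending only on $\Delta,\eps,p$, with the following property. If the distribution function of the floors is rounded to the nearest multiples of $2^{-b}$, then $\rho$ is $\eps$-smooth, and its distribution function changes by at most $\eps\eta/4$.
\end{lemma}
\begin{proof}
Let $F$ be the distribution function of $\rho$. Rounding changes each $F(k)$ by at most $\xi=\Delta2^{-b}$. Choose $b$ so that $\xi\le p\eps\eta/24$. The denominator of $q(k)=(F(k)-F(k-1))/(1-F(k-1))$ stays at least $p/2$, so $q(k)$ changes by at most $6\xi/p\le\eps\eta/4$. Each $g(k)$ is thus multiplied by a factor in $[1-\eps/4,1+\eps/4]$. The claim follows from $(1+\eps/4)/(1-\eps/4)\le e^\eps$.
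\end{proof}

A distribution rounded in this way is the image of a uniform $b$-bit string under a map $\Phi$.

\begin{proof}[Proof of Lemma~\ref{lem:floors}]
Put
\[
\theta=\frac{\eps}{4L},\qquad K_0=\left\lceil\frac1\theta\ln\frac{4\Delta L}{\eps}\right\rceil,\qquad K_1=\left\lceil\frac2\eps\ln\frac1\theta\right\rceil,\qquad K=K_0+K_1+3.
\]
Then $K=\Theta(L^2/\eps)$. Let $\lambda_1=2L$, and for $2\le k\le K$ let
\[
\theta_k=\max\{\theta,e^{-(K-k)\eps/2}\},\qquad\lambda_k=(1-\theta_k)\lambda_{k-1}.
\]
Note that $\lambda_K=0$ and $\theta_k\le\theta_{k+1}\le e^{\eps/2}\theta_k$. Before rounding, a floor is at most $k$ with probability $e^{-\lambda_k}$.

The maximum of $d$ floors has distribution function $e^{-d\lambda_k}$. So $q(1)=e^{-d\lambda_1}$, and for $k\ge2$, writing $x=d\lambda_{k-1}$,
\begin{equation}\label{eq:q}
q(k)=\frac{e^{\theta_kx}-1}{e^x-1}\le e^{-d\lambda_k}.
\end{equation}
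Since $\theta_2=\theta$, we have $\lambda_2\ge L$, and hence $q(1),q(2)\le\eta$.

We next show that $q(k+1)\le e^\eps q(k)$ whenever $2\le k<K$ and $q(k+1)>\eta$. The function $\psi(y)=(e^y-1)/y=\int_0^1e^{ty}\,dt$ is increasing, and $\psi(y')\le e^{y'-y}\psi(y)$ for $y'\ge y$. With $x'=(1-\theta_k)x$, this gives
\[
\frac{q(k+1)}{q(k)}=\frac{\theta_{k+1}}{\theta_k}\cdot\frac{\psi(\theta_{k+1}x')}{\psi(\theta_kx)}\cdot\frac{\psi(x)}{\psi(x')}\le e^{\eps/2}\,e^{(\theta_{k+1}-\theta_k)x}\,e^{\theta_kx}=e^{\eps/2+\theta_{k+1}x}.
\]
So it suffices to check that $\theta_{k+1}x\le\eps/2$.
\begin{itemize}
\item If $\theta_{k+1}=\theta$, then $\theta_k=\theta$ too. By~\eqref{eq:q}, the assumption $q(k+1)>\eta$ gives $(1-\theta)^2x<L$. Hence $x<2L$ and $\theta x\le\eps/2$.
\item If $\theta_{k+1}>\theta$, then $K-k-1<K_1$, so $k-2>K_0$. Hence $x\le2\Delta Le^{-\theta K_0}\le\eps/2$.
\end{itemize}
We conclude that $g(1)=\eta$ and $g(k+1)\le e^\eps g(k)$ for all $k<K$.

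Finally, $\lambda_{K-1}\le1$, so rank $K$ has probability at least $1-e^{-\lambda_{K-1}}\ge\lambda_{K-1}/2$. Moreover,
\[
\ln\frac1{\lambda_{K-1}}\le\sum_{k=2}^{K-1}\ln\frac1{1-\theta_k}\le2\theta K+\frac2\eps\int_0^\infty\ln\frac1{1-e^{-y}}\,dy=O(K).
\]
Lemma~\ref{lem:round} now applies with $b=O(K)$, for all $1\le d\le\Delta$ at once.
\end{proof}

\end{document}
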